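# Two Rounds of Critical Samples Are Necessary and Sufficient for Federated Kernel Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federation can train a kernel classifier by having each agent send only its critical samples to a server. Peifer and Ribeiro proposed doing so in a single round and argued that the result approaches the centralized classifier. We determine what such schemes can achieve. Consider $K$ agents with $n$ samples each and separable classes of complexity $D$, so that the centralized risk is of order $D/(Kn)$. We first show that one round fails even for identically distributed data. If each agent sends the equivalent of $m\ge D$ samples and $D$ is at least polylogarithmic, the minimax risk is $D/(n+Km)$ up to logarithmic factors. No selection rule does substantially better than trusting one agent or sending random samples. For large $n$, the best gain over a single agent is $K^{\Theta(1/D)}$ up to constants. We then give a two-round algorithm that sends $D$ samples per agent per round and has risk at most $8D/(Kn)$. It keeps the centralized rate for heterogeneous agents when every point is covered by a fixed fraction of them greater than one half. This threshold is sharp.

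## I. Introduction

A federation of agents holds more data than any of its members, and federated learning aims to benefit from all of it without moving it [1]. For kernel classifiers there is a natural way to try. A local classifier is determined by a few critical samples, so the agents can send these and let the server learn from their union.

Peifer and Ribeiro [2] developed this idea for the sparse integral representations of [3]. Their method uses one round. Under an overlap hypothesis on the agents' domains, they argue that it converges to the centralized solution as the sample size grows. However, with identically distributed data, the risk of a single agent also tends to zero. The question that decides the value of federating is quantitative: can short messages deliver the accuracy of all $Kn$ samples?

Related questions have been studied in several settings. The cascade SVM exchanges support vectors over repeated passes [4]. For smooth strongly convex losses, one round can yield a substantial gain from the number of agents [5], [6]. For separable classification, Balcan et al. [7] give a one-round protocol with communication of order $1/\epsilon$ for risk $\epsilon$, and a protocol whose number of rounds is the mistake bound. Distributed boosting [7], [8] uses $O(\log(1/\epsilon))$ rounds, or a constant number at a cost polynomial in $1/\epsilon$. Efficient one-round protocols are known for special classes, such as intersection-closed ones [7]. On the negative side, Kane et al. [9] prove lower bounds for adversarially divided data. Dagan and Feldman [10] show that large-margin learning needs interaction when each client holds one sample and sends too few bits to describe it. Neither lower bound covers identically distributed agents that can each train and transmit a complete model.

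In this work we determine the number of rounds needed for centralized accuracy. Theorem 1 attains the centralized rate in two rounds, with no logarithmic loss and with a number of transmitted samples independent of $n$. Proposition 1 shows that its overlap hypothesis has the right threshold. Theorems 2 and 3 give nearly matching bounds on the risk of arbitrary one-round protocols, and show that they forfeit almost all the benefit of federating.

Several of our tools are classical. Voting among three classifiers with nearly disjoint errors goes back to Schapire [11]; see [12] for its optimality in centralized learning. We use the perceptron bound [13] and standard online-to-batch conversions [14]. Hiding a relevant coordinate and charging messages through a strong data processing inequality follows [15], [16]. The new elements are a causal replay of the federation's data and a construction in which the agents cannot recognize the samples that matter.

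Section II introduces the function class, and Section III the federated problem. Section IV presents the algorithm. Section V states the convergence rates, which are proved in the appendices. Logarithms are natural, and $c,C$ denote positive absolute constants whose values may change.

## II. Learning Low Complexity Kernel Representations

Let $k(x,s;w)$ be a family of kernels on $\mathcal X\subset\mathbb R^p$, with centers $s$ and parameters $w$ in compact sets $\mathcal S$ and $\mathcal W$. Following [2], [3], define
$$
f_\alpha(x)=\int_{\mathcal S\times\mathcal W}\alpha(s,w)k(x,s;w)\,ds\,dw,\qquad
\rho(\alpha)=\tfrac12\|\alpha\|_{L_2}^2+\gamma\|\alpha\|_{L_0},
$$
where $\|\alpha\|_{L_0}$ is the measure of the support of $\alpha$ and $\gamma\ge0$. Let $\kappa=\sup_{x\in\mathcal X}\|k(x,\cdot\,;\cdot)\|_{L_2}<\infty$.

For an integer $D\ge1$, call a distribution $P$ on $\mathcal X\times\{\pm1\}$ **$D$-parsimonious** if some $\alpha^*$ satisfies
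$$
yf_{\alpha^*}(x)\ge1\quad P\text{-almost surely},\qquad 2\kappa^2\rho(\alpha^*)\le D. \tag{1}
$$
For $\gamma=0$, this says that the normalized margin is at least $D^{-1/2}$. The risk of a classifier is its probability of error under $P$. We write $\mathcal E(f)=\{(x,y):yf(x)\le0\}$.

The **perceptron** starts from $\alpha=0$ and reads samples in order. If a sample $(x,y)$ lies in $\mathcal E(f_\alpha)$, it adds $y\,k(x,\cdot\,;\cdot)$ to $\alpha$, and we call the sample **critical**. As in [2], the critical samples are those with a nonzero multiplier in the expansion of $\alpha$.

**Lemma 1** (Novikoff [13]). *A sequence of samples satisfying (1) produces at most $D$ critical samples.*

*Proof.* After $j$ updates, $\langle\alpha,\alpha^*\rangle\ge j$ and $\|\alpha\|^2\le j\kappa^2$. Hence $j\le\kappa^2\|\alpha^*\|^2\le D$. ∎

In particular, running the perceptron on $T$ independent samples from $P$ and stopping before a uniformly random step gives expected risk at most $D/T$.

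Our lower bounds hold for the Gaussian kernels $k(x,s;w)=\exp(-\|x-s\|^2/2w^2)$ used in [2], with any $\gamma$, through the following lemma.

**Lemma 2.** *Let $\mathcal X$ be a finite subset of the unit sphere, and fix $D$ and $\gamma$. There are $\mathcal S,\mathcal W$ for which the following holds for the Gaussian family. If $\|\beta\|^2\le D/3$ and $y\langle\beta,x\rangle\ge1$ almost surely under $P$, then $P$ is $D$-parsimonious.*

*Proof.* See Appendix A.

## III. Federated Learning

There are $K\ge2$ agents. Agent $i$ draws $n$ samples from $P_i$, and all $N=Kn$ samples are independent. Risk is measured under $P=\frac1K\sum_iP_i$, which is assumed $D$-parsimonious. The federation is **homogeneous** if all $P_i$ are equal.

A **record** is an element of $\mathcal X\times\{\pm1\}$ together with an integer in $\{0,\dots,N\}$. In each round, all agents simultaneously send at most $m$ records to the server. Between rounds, the server broadcasts what it has received. At the end it outputs any classifier. Shared randomness and unlimited computation are allowed.

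For homogeneous federations, define the $r$-round minimax risk
$$
\mathcal R_r=\sup_{\text{domain, kernel family}}\ \inf_{r\text{-round protocols}}\ \sup_{D\text{-parsimonious }P}\ \mathbb E[\text{risk}].
$$
When $D\le m\le n$, there are two obvious one-round protocols. One agent can send its own classifier, with risk $D/n$. Alternatively, every agent can send its first $m$ samples, with risk $D/(Km)$. Thus
$$
\mathcal R_1\le\frac{2D}{n+Km}. \tag{2}
$$

**Remark 1.** The lower bounds use finite domains and depend only on the length of a message in bits. They therefore also apply to models, gradients, dual variables or synthetic samples of the same encoded length.

## IV. Algorithm

The federation first puts its samples on a common clock. Shared randomness selects a uniformly random word $I_1,\dots,I_N$ in which every agent appears $n$ times. Let $z_t$ be the next unused sample of agent $I_t$. Every perceptron below reads its samples in clock order, and a superscript $t$ denotes its function just before time $t$.

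### A. The Agent Problem

> **Algorithm 1** (agent $i$)
>
> 1. Run a perceptron $f_i$ on $\{z_t:I_t=i\}$. Send its critical samples with their times.
> 2. Receive all first-round records. Let $\mathcal A$ be the set of their times.
> 3. Run a new perceptron $g_i$ on $\{z_t:I_t=i\text{ or }t\in\mathcal A\}$. Send its critical samples with their times.

By Lemma 1, each agent sends at most $D$ records per round. The broadcast contains at most $KD$ records.

### B. The Server Problem

The server can reconstruct every $f_i^t$ and $g_i^t$. It also knows the set $\mathcal B$ of times $t$ at which $z_t$ is critical in the second run of its owner $I_t$. It uses a parameter $\omega\in(0,1/2]$.

> **Algorithm 2** (server)
>
> 1. Run a perceptron $h$ on $\{z_t:t\in\mathcal A\cup\mathcal B\}$.
> 2. Draw $t$ uniformly from $\{1,\dots,\lceil\omega N\rceil\}$. Let $\pi_t(i)$ be the fraction of $I_t,\dots,I_N$ equal to $i$.
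> 3. Let $\bar f^t$ and $\bar g^t$ be the $\pi_t$-weighted majority votes of the signs of the $f_i^t$ and of the $g_i^t$.
> 4. Output the majority of $\bar f^t$, $\bar g^t$ and $\operatorname{sign}h^t$.

For homogeneous data there is a **three-function variant**. Take $\omega=1/2$, draw $i,j$ independently from $\pi_t$, and output the majority of the signs of $f_j^t,g_i^t,h^t$. This classifier is described by at most $3D$ samples.

## V. Convergence of the Federated Problem

### A. The Centralized Problem

A learner with all the data attains risk $D/N$. This is optimal up to a constant for $6\le D\le N$. Indeed, by Lemma 2, any $V=\lfloor D/3\rfloor$ orthonormal points can be labeled arbitrarily. Every learner then has worst-case expected risk at least $\frac{V-1}{2eN}(1-\frac1N)$ [17, Theorem 14.1].

### B. Two Rounds of Critical Samples

We allow the agents to have different supports, under the following overlap condition.

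**Hypothesis 1.** There are $\xi>0$ and $\omega\in(0,1/2]$ such that, for $P$-almost every $z$, at least $(\frac12+\omega)K$ agents satisfy $\frac{dP_i}{dP}(z)\ge\xi$.

**Theorem 1.** *Under Hypothesis 1, Algorithms 1 and 2 have expected risk at most*
$$
\frac{12D}{\xi\omega^2N}.
$$
*For homogeneous data, the three-function variant has expected risk at most $8D/N$. Hence $cD/N\le\mathcal R_2\le8D/N$ whenever $6\le D\le m\le n$.*

*Proof.* See Appendix B.

**Remark 2.** The proof uses only Lemma 1 and the fact that the perceptron changes only on critical samples. The upper bounds therefore hold for every class with a deterministic, mistake-driven online learner making at most $D$ mistakes.

The fraction one half is a true threshold. At that coverage, no fixed number of rounds of fixed size gives polynomial decay in $N$.

**Proposition 1.** *For every $r$ there are $D_r,c_r>0$ with the following property. Let $K$ be even and $D\ge D_r$. For all $m,n$, there is a Gaussian family on which every $r$-round protocol has worst-case expected risk at least*
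$$
c_r(Km\log N)^{-4r-6}.
$$
*This holds even among federations in which, at $P$-almost every point, half of the agents have $dP_i/dP=2$.*

*Proof.* See Appendix C.

### C. One Round

The next theorem shows that the elementary bound (2) cannot be substantially improved.

**Theorem 2.** *If $C\log^6N\le D\le m\le n$, then*
$$
\frac{c}{\log^8N}\cdot\frac{D}{n+Km}\ \le\ \mathcal R_1\ \le\ \frac{2D}{n+Km}.
$$

*Proof.* See Appendices D and E.

Thus, once $K$ exceeds a polylogarithm, reaching the centralized rate in one round requires each agent to send a $1/\operatorname{polylog}N$ fraction of its data. For large local samples, we can remove the logarithms and identify the small gain that one round does provide.

**Theorem 3.** *If $C\le D\le m$ and $n\ge(Km)^{13}$, then*
$$
c\,\frac Dn\,K^{-C/D}\ \le\ \mathcal R_1\ \le\ C\,\frac Dn\,K^{-c/D}.
$$

*Proof.* See Appendices D and F.

In this regime, improving on a single agent by a large constant factor takes exponentially many agents in $D$. A second round improves on it by a factor of order $K$.

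Both lower bounds rest on the same obstacle. Positive samples are rare and lean toward a secret direction $a$. Equally rare negative samples also lean toward $a$, and differ from the positives only along a second secret direction $b$. The server needs these negatives to learn $b$. To pick them out, an agent must know $a$, but it sees too few positives to estimate $a$ well enough.

**Remark 3.** The hard distributions for Theorems 2 and 3 have dimension $O(D\log N)$ and depend on $N$. They limit uniform rates and do not rule out convergence for a fixed distribution, which is the statement considered in [2].

## VI. Conclusion

Exchanging critical samples attains centralized accuracy when it is done twice. Done once, it is in the worst case little better than random subsampling or a single agent's model, and the same is true of every other one-round method. These results concern separable data and allow the output to be a vote of kernel functions. It remains open to close the logarithmic gap in Theorem 2 and to find the smallest broadcast that suffices in Theorem 1.

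## Appendix A. Proof of Lemma 2

Let $w_0=1/\sqrt2$ and $\kappa_0^2=(\pi/2)^{p/2}$, and set
$$
a(s)=2\sqrt e\,\kappa_0^{-2}\langle\beta,s\rangle e^{-\|s\|^2}.
$$
For $\|x\|=1$ we have $\|s\|^2+\|x-s\|^2=2\|s-x/2\|^2+\frac12$. Gaussian integration gives
$$
\int_{\mathbb R^p}a(s)k(x,s;w_0)\,ds=\langle\beta,x\rangle,\qquad \kappa_0^2\|a\|_{L_2}^2=e\|\beta\|^2.
$$
Let $\mathcal S$ be a ball about the origin, $\mathcal W=[w_0,w_0+\eta]$, and $\alpha(s,w)=1.01\,a(s)/\eta$. Take the ball large and then $\eta$ small. Since $\mathcal X$ is finite and $\alpha$ is linear in $\beta$, we get $|f_\alpha(x)-1.01\langle\beta,x\rangle|\le0.01$ for all $x\in\mathcal X$ and $\|\beta\|^2\le D/3$. This gives the margin in (1).

For small $\eta$ we also have $\kappa^2\le1.01\,\eta\kappa_0^2$, and so
$$
2\kappa^2\rho(\alpha)\le1.01^3eD/3+2.02\,\gamma\kappa_0^2|\mathcal S|\eta^2\le D.\qquad∎
$$

## Appendix B. Proof of Theorem 1

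Whether a time belongs to $\mathcal A$ or $\mathcal B$ depends only on the clock and samples up to that time. Hence $f_i^t,g_i^t,h^t$ and $\pi_t$ are all determined by $(I_{t'},z_{t'})_{t'<t}$. Given this past, $I_t$ has law $\pi_t$ and $z_t$ has law $P_{I_t}$.

If $z_t\in\mathcal E(f_{I_t}^t)$, then $t\in\mathcal A$, so every $g_i$ reads $z_t$. If also $z_t\in\mathcal E(g_i^t)$, the sample is critical for $g_i$. By Lemma 1, this happens at most $D$ times. Taking expectations gives, for each $i$,
$$
\mathbb E\sum_t\sum_j\pi_t(j)P_j\big(\mathcal E(f_j^t)\cap\mathcal E(g_i^t)\big)\le D. \tag{3}
$$
Since $h$ reads the samples at all times in $\mathcal A\cup\mathcal B$, the same argument gives
$$
\mathbb E\sum_{t,j}\pi_t(j)P_j\big(\mathcal E(f_j^t)\cap\mathcal E(h^t)\big)\le D,\qquad
\mathbb E\sum_{t,j}\pi_t(j)P_j\big(\mathcal E(g_j^t)\cap\mathcal E(h^t)\big)\le D. \tag{4}
$$
For $t\le\lceil\omega N\rceil$, we have
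$$
\pi_t(j)\le\frac n{N-t+1}\le\frac1{(1-\omega)K}\le\frac2K. \tag{5}
$$

A majority of three errs only if two of its members err. In the homogeneous case, (3)–(5) therefore bound the expected risk of the three-function variant by $(2D+D+D)/\lceil N/2\rceil\le8D/N$.

Now assume Hypothesis 1. At almost every $z$, the agents with $\frac{dP_j}{dP}(z)<\xi$ have total $\pi_t$-weight at most $(\frac12-\omega)/(1-\omega)\le(1-\omega)/2$. If $\bar f^t$ errs at $z$, the agents with $z\in\mathcal E(f_j^t)$ have weight at least $1/2$. Those among them with density at least $\xi$ thus have weight at least $\omega/2$. Integrating, for any measurable set $A$,
$$
P(\{\bar f^t\text{ errs}\}\cap A)\le\frac2{\xi\omega}\sum_j\pi_t(j)P_j(\mathcal E(f_j^t)\cap A).
$$
The same holds for $\bar g^t$ and the $g_j^t$. Moreover, (5) gives
$$
\mathbf 1[\bar g^t\text{ errs at }z]\le\frac4K\sum_i\mathbf 1[z\in\mathcal E(g_i^t)].
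$$
By (3) and (4), the three expected pairwise error probabilities, summed over $t\le\lceil\omega N\rceil$, total at most $\frac2{\xi\omega}(4D+D+D)$. Dividing by $\lceil\omega N\rceil$ completes the proof. ∎

## Appendix C. Proof of Proposition 1

We turn a learner into a test of separability, as in [9], and reduce from pointer chasing. Alice holds $\varphi:[V]\to[V]$ and Bob holds $\psi:[V]\to[V]$. Let $p_0=1$, and let $p_l=\varphi(p_{l-1})$ for odd $l$ and $p_l=\psi(p_{l-1})$ for even $l$. Any public-coin protocol with $d-1$ messages, Alice first, that finds the parity of $p_d$ with error at most $1/3$ uses $\Omega(V/d)$ bits [18, Theorem 1.2 and Corollary 1.3]; see also [19].

Take $d=2r+3$. Embed a word $q\in[V]^d$ in the unit sphere by
$$
x(q)=(d+1)^{-1/2}\sum_{l=0}^de_{(q_1,\dots,q_l)},
$$
where the $e$'s are orthonormal. Put $q_0=1$. Let $\mathcal X_+$ contain the words with $q_d$ even and $q_l=\varphi(q_{l-1})$ for all odd $l$. Let $\mathcal X_-$ contain those with $q_d$ even and $q_l=\psi(q_{l-1})$ for all even $l$.

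These sets intersect exactly when $p_d$ is even. The set $\mathcal X_-$ is nonempty, and if $\mathcal X_+$ is empty, Alice announces that $p_d$ is odd. Otherwise, Alice simulates $K/2$ agents that sample uniformly from $\mathcal X_+$ with label $+1$. Bob simulates the rest with $\mathcal X_-$ and label $-1$.

Suppose $p_d$ is odd. The longest common prefix of $q$ with $(p_1,\dots,p_d)$ then has odd length for $q\in\mathcal X_+$ and even length for $q\in\mathcal X_-$. Therefore
$$
\beta=\sqrt{d+1}\Big(-e_\emptyset+2\sum_{l=1}^d(-1)^{l+1}e_{(p_1,\dots,p_l)}\Big)
$$
satisfies $y\langle\beta,x(q)\rangle=1$. Lemma 2 applies with $D_r=3(d+1)(4d+1)$, and the federation has the stated coverage.

Every support point has mass at least $1/(2V^d)$. A protocol with expected risk at most $1/(6V^d)$ thus classifies both sets perfectly with probability at least $2/3$. If $p_d$ is even, no classifier does so. The players can therefore find the parity by simulating the protocol and exchanging two verification bits.

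This takes $2r+2=d-1$ messages and $O(rKm(d\log V+\log N))$ bits. For $V=\lceil(C_rKm\log N)^2\rceil$ with $C_r$ large, this contradicts the pointer chasing bound. Hence the worst-case risk exceeds $1/(6V^d)$. ∎

## Appendix D. The Hard Distributions

The hypotheses of Theorems 2 and 3 force $n$ and $N$ to exceed any given absolute constant when $C$ is large. We use this without further mention.

Fix an integer $G\ge1$ and $\delta\in(0,1/4]$ with $324G\le\delta^2D$. Put $L=\lceil512\,\delta^{-2}\log N\rceil$, so that $\delta^2L\le513\log N$. For $a\in\{\pm1\}^L$, let $Q_a$ be the product law on $\{\pm1\}^L$ with mean $\delta a$. Let $Q_0$ be the uniform law. The domain consists of the unit vectors
$$
x(g,u,v)=\tfrac1{\sqrt3}\,e_g\otimes\big(u/\sqrt L,\ v/\sqrt L,\ 1\big),\qquad g\in[G],\quad u,v\in\{\pm1\}^L.
$$
A message takes at most $(2G4^L(N+1)+1)^m$ values, so its entropy is at most $B=2mL$.

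Each block $g$ has a uniformly random **secret** $(a_g,b_g)\in\{\pm1\}^{2L}$. We consider random mixtures $\tilde P$ of three kinds of samples in each block:

| Kind | Label | Law of $(u,v)$ |
|---|---|---|
| positive | $+1$ | $Q_{a_g}\times Q_0$ |
| hidden | $-1$ | $Q_{a_g}\times Q_{b_g}$ |
| background | $-1$ | uniform and independent of the secret, after averaging over the other random parameters |

**Lemma 3.** *If every one-round protocol has average risk at least $\epsilon$ on such a random mixture, then $\mathcal R_1\ge\epsilon-8N^{-3}$.*

*Proof.* Let
$$
\beta=4\sqrt3\sum_ge_g\otimes\Big(\frac{a_g}{\delta\sqrt L},\,-\frac{b_g}{\delta\sqrt L},\,-\frac12\Big).
$$
Then $\|\beta\|^2\le108G/\delta^2\le D/3$, and
$$
\langle\beta,x(g,u,v)\rangle=4\Big(\frac{\langle a_g,u\rangle}{\delta L}-\frac{\langle b_g,v\rangle}{\delta L}-\frac12\Big).
$$
For the three kinds of samples, the two fractions have means $(1,0)$, $(1,1)$ and $(0,0)$. By Hoeffding's inequality, each is within $1/8$ of its mean except with probability $2e^{-\delta^2L/128}\le2N^{-4}$. So a sample violates $y\langle\beta,x\rangle\ge1$ with probability at most $4N^{-4}$.

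Define $P$ by replacing every violating sample with $(x(1,a_1,-b_1),+1)$. By Lemma 2, $P$ is always $D$-parsimonious. The replacement affects one of the $N$ training samples or the test sample with probability at most $8N^{-3}$. ∎

## Appendix E. Proof of Theorem 2

The upper bound is (2). For the lower bound, take a small constant $c_0$ and a large constant $C_0$, and set
$$
T=\lceil12\log N\rceil,\quad \delta=\frac{c_0}{T^2\log N},\quad G=\Big\lfloor\frac{\delta^2D}{324}\Big\rfloor,\quad M=\Big\lceil\frac{n+C_0Km\log^2N}{G}\Big\rceil.
$$
The hypothesis gives $1\le G\le n$ and $G\ge cD/\log^6N$.

Each block has $M$ **cells** with independent uniform parameters $(a_{gj},b_{gj})$, and an independent uniform index $J_g\in[M]$. Its secret is $(a_{gJ_g},b_{gJ_g})$. Cell $j$ produces negative samples with law $Q_{a_{gj}}\times Q_{b_{gj}}$. Thus cell $J_g$ is hidden and the others are background. Each cell, and the positive component of each block, has mass
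$$
q=\frac1{G(M+1)}\le\frac1n.
$$
There are at most $N^2$ components.

Let $\Pi_i$ be the message of agent $i$, and $\Pi=(\Pi_i)_i$. Mark each sample with its block and with either its cell index or the word "positive". Let $Y_i$ consist of the randomness available to agent $i$, the marks of its samples, and all its data except the $v$-parts of negative samples. Let $Y$ consist of all $Y_i$, all $a_{gj}$, all $J_g$ and the server's randomness.

The array $b=(b_{gj})$ is independent of $Y$, and the messages are independent given $(Y,b)$. For a coordinate $r=(g,j,l)$ of $b$, define
$$
\iota_{i,r}=I(b_r;\Pi_i\mid b_{-r}),
$$
computed under the conditional law given $Y$. This quantity is at most $\log2$ and depends on $Y$ only through $Y_i$.

**Step 1: a message has small total influence.** Suppose agent $i$ has at most $T$ samples from each component. We claim that
$$
\sum_r\iota_{i,r}\le2T\delta B. \tag{6}
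$$
Fix $Y$. Let $V_r$ list the $l$-th coordinates of $v$ over the agent's samples in cell $(g,j)$. The pairs $(b_r,V_r)$ are independent, and $\Pi_i$ is a function of $(V_r)_r$. Bayes' rule gives
$$
|\mathbb E[b_r\mid V_r]|\le\tanh(T\operatorname{artanh}\delta)\le T\delta\le\tfrac12. \tag{7}
$$
We can therefore generate $b_r$ from $V_r$ by tossing an independent coin with success probability $T\delta$. On failure, output a uniform sign. On success, output a sign with mean $\mathbb E[b_r\mid V_r]/(T\delta)$. Revealing the coin and applying data processing gives
$$
\iota_{i,r}\le T\delta\,I(V_r;\Pi_i\mid b_{-r})=T\delta\big(\iota_{i,r}+I(V_r;\Pi_i\mid b)\big).
$$
The equality holds because $b_r\to V_r\to\Pi_i$ is a Markov chain given $b_{-r}$. Hence $\iota_{i,r}\le2T\delta\,I(V_r;\Pi_i\mid b)$. The $V_r$ are independent given $b$, so $\sum_rI(V_r;\Pi_i\mid b)\le B$. This proves (6).

**Step 2: an agent cannot locate the hidden cells.** Call $Y_i$ *good* if the agent has at most $T$ samples from each component and
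$$
\Pr(J_g=j\mid Y_i)\le e^2/M\quad\text{for all }g,j.
$$
Each count is binomial with mean at most one, so it exceeds $T$ with probability at most $2^{-T}\le N^{-8}$. Condition on marks for which no count exceeds $T$, and fix a block $g$. The marks are independent of $J_g$.

Let $\mu_l=\tanh(\operatorname{artanh}(\delta)\sum u_l)$, where the sum is over the agent's positive samples in the block. Define $\nu_{jl}$ in the same way from cell $j$. Given their underlying sign $a_l$, the $l$-th coordinates of the positives have likelihood equal to their marginal probability times $1+a_l\mu_l$, and likewise for each cell. Averaging over the underlying signs gives
$$
\Pr(J_g=j\mid Y_i)\ \propto\ \Lambda_j=\prod_{l=1}^L(1+X_{jl}),\qquad X_{jl}=\mu_l\nu_{jl}.
$$

Given $J_g$, the $X_{jl}$ are independent over $l$. As in (7), $|X_{jl}|\le\eta:=T^2\delta^2$. Their mean is zero for $j\ne J_g$. For $j=J_g$, it equals the mean of $X_{jl}(1+X_{jl})$ under independent marginals, which lies in $[0,\eta^2]$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,
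$$
|\log\Lambda_j|\le\Big|\sum_l(X_{jl}-\mathbb EX_{jl})\Big|+2\eta^2L.
$$
Here $\eta^2L\le513c_0^2/\log N$. For small $c_0$, the last term is at most $1/2$. By Hoeffding's inequality, the first term exceeds $1/2$ with probability at most $2e^{-1/(8\eta^2L)}\le2N^{-8}$.

If all $|\log\Lambda_j|\le1$, the posterior is at most $e^2/M$. A union bound shows that $Y_i$ is good except with probability $3N^{-6}$. Conditioning on $Y_i$ and using (6), we obtain
$$
\mathbb E\sum_{g,l}\iota_{i,(g,J_g,l)}\le\frac{2e^2T\delta B}{M}+3GLN^{-6}. \tag{8}
$$

**Step 3: the server confuses hidden and positive samples.** Let $v$ be the $v$-part of a fresh hidden sample in block $g$, and put $\Delta_g=I(v;\Pi\mid Y)$. Generate $v$ by copying each coordinate of $b_{gJ_g}$ independently with probability $\delta$ and filling the rest with uniform signs. For fixed $Y$ and a fixed set $S$ of copied coordinates,
$$
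I(b_S;\Pi)\le\sum_{r\in S}I(b_r;\Pi\mid b_{-r})\le\sum_{r\in S}\sum_i\iota_{i,r}.
$$
The first inequality uses the chain rule and the independence of the coordinates of $b$. The second uses the independence of the messages given $b$. Averaging over $S$ and $Y$ and applying (8),
$$
\frac1G\sum_g\Delta_g\le\frac{2e^2KT\delta^2B}{GM}+3K\delta LN^{-6}\le\frac12.
$$
The last inequality holds for large $C_0$, because $T\delta^2B=O(m\log^2N)$ and $L=O(\log^7N)$.

Compare the laws of $(Y,\Pi,u,v)$ for a fresh hidden sample and a fresh positive sample in block $g$. In both, given $Y$, the vector $v$ is uniform, and $u$ has the same law and is independent of $(\Pi,v)$. For the positive sample, $v$ is also independent of $\Pi$. The relative entropy between the two laws is therefore $\Delta_g$.

The classifier is a function of $(Y,\Pi)$. By Pinsker's inequality, its error probabilities on these two samples sum to at least $1-\sqrt{\Delta_g/2}$. By concavity, the average risk is at least
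$$
\frac{qG}2=\frac1{2(M+1)}\ge\frac{G}{6(n+C_0Km\log^2N)}.
$$
Since $qG/2\ge1/(2N^2)$, the correction in Lemma 3 costs at most a factor of two. ∎

## Appendix F. Proof of Theorem 3

### A. Lower Bound

Take $G=1$ and $\delta^2=324/D$, and set
$$
T=\Big\lfloor\frac1{51300\,\delta^2}\Big\rfloor,\qquad q=\frac{T\,(100K)^{-1/T}}{2en}.
$$
Then $\max(1,cD)\le T\le m$. Since $N\le n^2$, we have $\delta^2L\le1026\log n$ and $B\le7m^2\log n$. Give mass $q$ to the positive component, mass $q$ to the hidden component, and the rest to a background with law $Q_0\times Q_0$. Write $\sigma=(a,b)$ for the secret.

In the **null experiment**, every hidden training sample is replaced by a background sample. There $b$ is independent of $a$ and the classifier jointly. The expected errors on a fresh hidden sample and on a fresh positive sample then sum to one.

We show that the joint law of $\sigma$, the protocol's randomness and the messages differs between the two experiments by at most $1/4$ in total variation. The sum of the two errors takes values in $[0,2]$, so the true average risk is then at least $q/2$. Since $q\ge cDK^{-C/D}/n$ and $q\ge1/(200eN)$, Lemma 3 gives the lower bound.

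Given $\sigma$ and the randomness, the agents are independent in both experiments. It suffices to fix the randomness, bound the distance between the two laws of $(\sigma,\Pi_i)$, and sum over $i$.

**Step 1: the positives say little about the secret.** The agent has more than $T$ non-background samples with probability at most $(2enq/T)^T=1/(100K)$. Exclude this event. Condition on the positive samples, their positions, and the number $H\le T$ of hidden samples. The hidden positions form a uniform $H$-subset of the $n'\ge n/2$ negative positions.

The posterior of $\sigma$ is a product law. Its mean $\mu$ vanishes on $b$, and on $a$ it equals $\mu_l=\tanh(\operatorname{artanh}(\delta)\sum u_l)$, with the sum over positives. Given the number of positives, these $\mu_l$ are independent, and
$$
\mathbb E\mu_l^2\le\operatorname{artanh}^2(\delta)\,(T+T^2\delta^2)\le4T\delta^2.
$$
By the Chernoff bound, $\|\mu\|^2\le24T\delta^2L$ except with probability $2^{-24T\delta^2L}\le N^{-4}$. Exclude this event too.

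**Step 2: the hidden samples are nearly undetectable.** View the negative samples as an array with $n'$ rows. A **planting** draws $\sigma=(a,b)$ from the posterior and overwrites $H$ uniformly chosen rows with independent samples from $Q_a\times Q_b$. The true array is one planting applied to a uniform array. The null array is uniform.

Consider two independent plantings, with secrets $\sigma,\sigma'$ and with $O\le T$ rows in common. The $\chi^2$-divergence of the planted array from the uniform one satisfies
$$
1+\chi^2=\mathbb E\prod_{l=1}^{2L}(1+\delta^2\sigma_l\sigma'_l)^O
\le\mathbb E\,e^{\delta^2O\|\mu\|^2+\delta^4O^2L}
\le\mathbb E\,e^{25T\delta^4LO}\le\mathbb E\,n^{O/2}.
$$
The first inequality uses $1+x\le e^x$ and Hoeffding's lemma. Since $\Pr(O\ge j)\le(T^2/n')^j/j!$, we get $1+\chi^2\le\exp(2T^2/\sqrt n)$. Hence the planted array is within $\tau=Tn^{-1/4}$ of uniform in total variation.

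**Step 3: an undetectable secret cannot be communicated.** Apply $R$ independent plantings in succession to a uniform array, with secrets $\sigma_1,\dots,\sigma_R$. Let $Z$ be the result, and let $\Pi^*$ be the message the agent would send on $Z$. By the triangle inequality and data processing, the array after at most $R$ plantings is within $R\tau$ of uniform.

Moving the $r$-th planting to the end changes $Z$ only if its rows meet those of another planting. This has probability at most $2RT^2/n$. Thus, for every $r$, the pair $(\sigma_r,\Pi^*)$ is within $R\tau+2RT^2/n$ of the true pair $(\sigma,\Pi_i)$.

The secrets are independent, so $\sum_rI(\sigma_r;\Pi^*)\le B$. By Pinsker's inequality, some pair $(\sigma_r,\Pi^*)$ is within $\sqrt{B/(2R)}$ of the product of its marginals. That product is within $R\tau$ of the null law. With $R=\lceil n^{1/6}\rceil$, the true and null laws differ by at most
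$$
2R\tau+\frac{2RT^2}n+\sqrt{\frac B{2R}}\le Cm\,n^{-1/12}\sqrt{\log n}.
$$
Sum over the agents, restore the excluded events, and use $Km\le n^{1/13}$. The total distance is at most
$$
\frac1{100}+N^{-3}+Cn^{-1/156}\sqrt{\log n}\le\frac14.\qquad∎
$$

### B. Upper Bound

Let $d=D+1$ and $S=\frac12K^{1/(8d)}$. If $S<1$, the single-agent bound $D/n$ suffices. Assume $S\ge1$, so that $d\le\log K$, and put $\ell=\lfloor n/(d+1)\rfloor$.

Each agent runs the perceptron until its current function passes $\ell$ consecutive samples. It tries at most $d$ functions and uses at most $d\ell$ samples. Let $\nu$ be the law of the resulting function $f$, and write $\varepsilon(f)=P(\mathcal E(f))$. A union bound gives $\Pr(\varepsilon(f)>x)\le de^{-x\ell}$, so
$$
\mathbb E\,\varepsilon(f)\le d/\ell,\qquad \mathbb E\,\varepsilon(f)^2\le2d/\ell^2. \tag{9}
$$
At each of the at most $d$ stages, a function with $\varepsilon>1/(S\ell)$ is rejected with conditional probability at least $1-e^{-1/S}\ge1/(2S)$. Hence
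$$
\Pr\big(\varepsilon(f)\le1/(S\ell)\big)\ge(2S)^{-d}=K^{-1/8}. \tag{10}
$$

One agent sends its function $f$, and $R=\lceil K^{1/4}\rceil$ others send theirs, $g_1,\dots,g_R$. Each of $K'=\lfloor K/2\rfloor$ further agents tests its own function $f_j$ on $\ell$ fresh samples. It sends the number $U_j$ of these that lie in $\mathcal E(f_j)$ and, if $U_j>0$, a uniformly chosen one, $z_j$. Define
$$
\lambda(A)=\mathbb E_{f\sim\nu}P(\mathcal E(f)\cap A),\qquad
\hat\lambda(A)=\frac1{K'\ell}\sum_jU_j\mathbf 1[z_j\in A].
$$
The estimate $\hat\lambda(A)$ is unbiased, and (9) gives $\mathbb EU_j^2\le3d$. Thus $\mathbb E|\hat\lambda(A)-\lambda(A)|\le\zeta/\ell$, where $\zeta=\sqrt{3d/K'}$.

The server lets $g$ be a candidate $g_r$ that minimizes $\hat\lambda(\mathcal E(g_r))$. The candidates are independent of $\hat\lambda$, and $\lambda(\mathcal E(g_r))\le\min\{\varepsilon(g_r),d/\ell\}$. By (10),
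$$
\mathbb E\lambda(\mathcal E(g))\le\frac{1/S+de^{-K^{1/8}}+2R\zeta}{\ell}.
$$
The server also runs a perceptron on the $z_j$ and stops before a uniformly random index in $[K']$, obtaining $h$. Lemma 1 and the Cauchy–Schwarz inequality give
$$
\mathbb E\lambda(\mathcal E(h))=\frac1{K'\ell}\,\mathbb E\sum_{j:\,z_j\text{ critical}}U_j\le\frac{\sqrt D\,\zeta}{\ell}.
$$

The output is the majority of the signs of $f,g,h$. The function $f$ is independent of $(g,h)$, and each $g_r$ is independent of $h$. Bound the common errors of $g$ and $h$ by a sum over all candidates. The expected risk is then at most
$$
\mathbb E\lambda(\mathcal E(g))+(R+1)\,\mathbb E\lambda(\mathcal E(h))
\le\frac{1/S+CK^{-1/8}}{\ell}\le C\,\frac Dn\,K^{-1/(16D)}.\qquad∎
$$
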